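# Sharp Bounds on Treatment Effects in Extreme Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized extreme treatment effect of Tan, Blanchet and Syrgkanis measures what an intervention achieves when a heavy-tailed shock is very large. Their analysis assumes that treatment is unconfounded and that the shock is independent of treatment and covariates. How much do these assumptions reveal about the effect? We show that they identify it only in degenerate cases, and we determine exactly what they leave open. The identified set is an interval whose endpoints solve a time-warping problem between two quantile functions. The existing identification formula is the value of the identity warp. The interval can be strictly smaller than the limit of the sharp bounds at finite thresholds. The result covers a one-parameter family of stronger assumptions that ends in point identification. We also find the minimax rate for estimating the endpoints, uniformly over this family.

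## 1 Introduction

A sea wall or a building code is judged by what it does in the worst storms, and such storms are nearly absent from the record. To evaluate these policies from observational data, one must both adjust for how treatment was assigned and extrapolate into the tail. We ask how much can be learned when both steps are needed.

Tan, Blanchet and Syrgkanis (2025), henceforth TBS, give a framework for this problem. They observe covariates $X$, a treatment $D$, an outcome $Y$ and a heavy-tailed shock $U$. Their Normalized Extreme Treatment Effect (NETE) is the rescaled limit of the average effect given $\|U\|>t$. They assume that $(Y(0),Y(1))\perp D\mid X$ and $U\perp(X,D)$. From these and a growth condition they derive an identification formula and two estimators.

The two independence assumptions make the arms comparable in their potential outcomes and in their shocks. They do not make the arms comparable in *which shock produces which outcome*. Average and quantile effects do not depend on this link, but NETE does. The formula of TBS therefore needs a further assumption. That assumption holds in randomized experiments and is a real restriction in observational studies.

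Without it, the problem is one of partial identification. Classical bounds would treat one arm and one threshold at a time, and both simplifications lose information here. Unconfoundedness ties the two arms together, and a single counterfactual law has to serve every threshold as $t\to\infty$. We account for both constraints exactly. Our contributions are as follows.

1. We give two models that satisfy all assumptions of TBS, have the same observed law, and have different NETEs. No estimator is consistent under those assumptions alone.
2. We find the sharp identified set for every observed law whose normalized outcome is bounded and has a limit distribution in the tail. We do so along a scale of assumptions $\Lambda\in[1,\infty]$. At $\Lambda=\infty$ these are the assumptions of TBS, and at $\Lambda=1$ their formula is correct. We characterize when the set is a point.
3. For discrete covariates, we determine the minimax risk of estimating the endpoints, up to constants independent of $\Lambda$. The rate changes form when the tail index of the shock is twice the growth exponent of the outcome.

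**Related Work.** The closest work is TBS, whose noise model comes from Zhang et al. (2023). Extreme quantile effects (Zhang, 2018; Deuber et al., 2024) involve only the marginal laws of the potential outcomes, so the issue studied here does not arise for them. Bodik and Thams (2026) study a different question, the use of extremes to remove confounding.

It is classical that separate independence statements need not combine into a joint one. Bounds under an unknown coupling go back to Fréchet and Hoeffding; see Cambanis et al. (1976), Cross and Manski (2002) and Fan et al. (2014). Section 4.2 shows that no bound computed one threshold at a time can recover our result. The sensitivity models of Tan (2006) and Dorn and Guo (2023) relax unconfoundedness, whereas ours keeps it.

Several of our tools have precedents. Transport between tail measures is studied by de Valk and Segers (2018). Our change of measure resembles the time-change formula of Basrak and Segers (2009). Our linear program is a form of unbalanced transport (Chizat et al., 2018), and in one case its objective has the square-root form used in elastic curve matching (Srivastava et al., 2011). The estimation analysis uses ideas from empirical distortion risk measures (Jones and Zitikis, 2003) and the threshold trade-off of Hall and Welsh (1984). We know of no earlier partial identification result for NETE.

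## 2 Preliminary

**Causal Inference.** The treatment is binary and $Y=Y(D)$. The propensity $p(x)=\mathbb P(D=1\mid X=x)$ lies in $(0,1)$. The only condition that TBS place on counterfactuals is the following.

**Assumption 2.1 (Exogeneity).** $(Y(0),Y(1))\perp D\mid X$.

A law of $(X,D,U,Y(0),Y(1))$ is *compatible* with a law $P$ of $(X,D,Y,U)$ if it satisfies Assumption 2.1 and induces $P$.

**Extreme Value Theory.** Let $R=\|U\|$ and $\bar H(t)=\mathbb P(R>t)$. Fix a tail index $\beta$ and a growth exponent $\alpha\in(0,\beta)$, and put
$$\kappa=\frac\alpha\beta,\qquad \mu=\frac1{1-\kappa},\qquad G=\frac{Y}{(1\vee R)^\alpha}.$$
Let $F_{d,x,t}$ be the law of $G$ given $X=x$, $D=d$ and $R>t$.

**Assumption 2.2 (Observed law).**

(i) $U\perp(X,D)$, the function $\bar H$ is continuous, and $\bar H(rt)/\bar H(t)\to r^{-\beta}$ for all $r>0$.

(ii) $|G|\le B$, and $F_{d,x,t}$ converges weakly to a law $F_{d,x}$ as $t\to\infty$, for $d=0,1$ and almost every $x$.

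Part (ii) is a distributional version of the asymptotic homogeneity that TBS impose on the conditional mean. It holds if $G=\Gamma(X,D,U/R,\epsilon)$ up to a bounded term that vanishes as $R\to\infty$, where $\Gamma$ is bounded and continuous in the angle, $\epsilon$ is independent noise, and $U$ is multivariate regularly varying.

We will use Karamata's theorem in the form $\mathbb E[R^\alpha;R>t]\sim\mu t^\alpha\bar H(t)$ (Bingham et al., 1987).

**Notations.** The norm $\|\cdot\|$ is the $\ell_1$-norm. The quantile function of $F_{d,x}$ is $Q_{d,x}$. Integrals of quantile functions are over $[0,1]$. For laws with quantile functions $Q$ and $\tilde Q$, the Wasserstein distance is $W_q=\|Q-\tilde Q\|_{L^q}$.

## 3 Bounds on Treatment Effects in Extreme Events

### 3.1 Failure of Point Identification

The estimand is
$$\theta^{\rm NETE}=\lim_{t\to\infty}\theta(t),\qquad \theta(t)=\mathbb E\left[\frac{Y(1)-Y(0)}{t^\alpha}\,\Big|\,R>t\right].$$
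In our notation, Proposition 3.3 of TBS states that it equals
$$\theta^{\rm obs}=\mu\,\mathbb E\int(Q_{1,X}-Q_{0,X}).$$
The first step of their derivation replaces $\mathbb E[Y(d)\mid X,U]$ by $\mathbb E[Y\mid X,D=d,U]$. This step does not follow from their assumptions.

**Proposition 3.1.** Let $Z_1,Z_2$ be independent with density $2(1+z)^{-3}$ on $(0,\infty)$, and let $U=(2Z_1,Z_2)$. Let $V\sim{\rm Ber}(1/2)$ be independent of $U$, let $D=V$, and let $X$ be constant. Consider
$$\text{Model I: } Y(1)=Z_1,\ Y(0)=Z_2;\qquad \text{Model II: } Y(1)=Y(0)=VZ_1+(1-V)Z_2.$$
Both models satisfy Assumptions 2.1, 2.2, 3.1, 3.2 and 3.4 of TBS with $\alpha=1$ and $\beta=2$, and they have the same observed law. The NETE is $2/5$ in Model I and $0$ in Model II.

In Model II, half of the sites are exposed to wind and half to floods. The two types have the same loss distribution, only the first type is treated, and treatment does nothing. Thus Proposition 3.3 and Theorem 3.5 of TBS do not hold as stated.

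To measure what is missing, let
$$\xi=-\log\bar H(R).$$
This is the logarithm of the return period of the shock, and it is standard exponential.

**Assumption 3.2 (Return-period balance at level $\Lambda$).** Almost surely, given $(X,Y(0),Y(1))$, the conditional quantile functions of $\xi$ in the two arms differ by at most $\log\Lambda$.

In words, the shock behind a given pair of potential losses may be up to $\Lambda$ times rarer in one arm than in the other. At $\Lambda=\infty$ the assumption is empty. At $\Lambda=1$, together with exogeneity, it says that $(Y(0),Y(1),R)\perp D\mid X$.

The *identified set* $\Theta_\Lambda$ is the set of values of $\theta^{\rm NETE}$ over all compatible laws that satisfy Assumption 3.2 and for which the limit exists. The remaining assumptions of TBS concern only the observed law and the estimators, so imposing them does not shrink $\Theta_\Lambda$.

### 3.2 Sharp Bounds and Estimation

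A *warp* is an absolutely continuous increasing bijection $\tau$ of $[0,1]$ with $\tau'>0$ almost everywhere. Its inverse is also a warp. Let $\mathcal T_\Lambda$ be the set of warps with $1/\Lambda\le\tau'\le\Lambda$. For laws $F_0,F_1$ with quantile functions $Q_0,Q_1$ and for $p\in[0,1]$, define
$$J(\tau)=\int Q_1\Big[p+(1-p)\big((\tau^{-1})'\big)^{1-\kappa}\Big]-\int Q_0\Big[1-p+p\,(\tau')^{1-\kappa}\Big].\tag{1}$$
A change of variables gives
$$\int Q_1\big((\tau^{-1})'\big)^{1-\kappa}=\int (Q_1\circ\tau)\,(\tau')^{\kappa}.\tag{2}$$
Write $J^+(F_0,F_1,p)$ and $J^-(F_0,F_1,p)$ for the supremum and infimum of $J$ over $\mathcal T_\Lambda$. A subscript $x$ means evaluation at $(F_{0,x},F_{1,x},p(x))$.

**Theorem 3.3 (Identified set).** Suppose that Assumption 2.2 holds and let $\Lambda\in[1,\infty]$. Then $\Theta_\Lambda$ is an interval that contains $\theta^{\rm obs}$ and has endpoints
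$$\theta^-_\Lambda=\mu\,\mathbb E\Big[\inf_{\tau\in\mathcal T_\Lambda}J_X(\tau)\Big],\qquad \theta^+_\Lambda=\mu\,\mathbb E\Big[\sup_{\tau\in\mathcal T_\Lambda}J_X(\tau)\Big].$$
The infimum may be restricted to convex warps and the supremum to concave warps. If Assumption 3.2 holds with $\Lambda=1$, the NETE exists and equals $\theta^{\rm obs}$.

A warp describes a matching of the two arms. A control unit whose normalized outcome has rank $s$ is paired with a treated unit of rank $\tau(s)$ whose shock is $\tau'(s)$ times rarer. Each supplies the missing outcome of the other. The change in rarity offsets the stretching of ranks, so the matching preserves mass at all large thresholds at once. The theorem says that no counterfactual law, however irregular, goes beyond the range of these matchings.

The next result shows that the interval is almost never a point. Let $A_{d,x}=\int|Q_{d,x}-Q_{d,x}(1/2)|$ be the mean absolute deviation of $F_{d,x}$ about its median.

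**Corollary 3.4.** Suppose that Assumption 2.2 holds.

1. As $\Lambda\downarrow1$,
$$\theta_\Lambda^\pm=\theta^{\rm obs}\pm\log\Lambda\cdot\mathbb E\big[(1-p(X))A_{1,X}+p(X)A_{0,X}\big]+O(\log^2\Lambda).$$
2. Let $\Lambda\in(1,\infty]$. Then $\Theta_\Lambda$ is a single point if and only if, for almost every $x$, the laws $F_{0,x},F_{1,x}$ are point masses at some $g_0,g_1$, and either $g_0=g_1=0$, or $\beta=2\alpha$ and $(1-p(x))g_1=p(x)g_0$.

So any randomness in the limiting normalized outcome, whether from noise or from the direction of the shock, rules out point identification.

**Remark 3.5.** It does not help to assume that the shock is independent of the entire response function of the unit. Any compatible law can be represented as $(Y(0),Y(1))=\phi(X,D,\epsilon,U)$ with independent uniform noise $\epsilon$. The latent type $(X,D,\epsilon)$ is then independent of $U$.

Theorem 3.3 suggests a plug-in estimator, which we state for discrete covariates. By Lemma A.3, each $J^\pm$ is the value of a linear program over measures.

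> **Algorithm 1: Estimation of the NETE bounds**
>
> **Require:** data $\{(X_i,D_i,Y_i,U_i)\}_{i=1}^n$, threshold $t\ge1$, and $\alpha,\beta,\Lambda$.
>
> 1. From all observations, compute the frequency $\hat\pi(x)$ of each covariate value and its treated fraction $\hat p(x)$.
> 2. Let $\hat F_{d,x}$ be the empirical law of $\{Y_i/\|U_i\|^\alpha: X_i=x,\ D_i=d,\ \|U_i\|>t\}$. If there are no such observations, use the point mass at $0$.
>
> **Return:** $\hat\theta^\pm=\mu\sum_{x:\hat\pi(x)>0}\hat\pi(x)\,J^\pm(\hat F_{0,x},\hat F_{1,x},\hat p(x))$.

### 3.3 Non-asymptotic Analysis

A finite-sample bound requires a speed of convergence in Assumption 2.2(ii). Fix a finite set $\mathcal X$ and constants $\rho>0$, $B\ge1$ and $0<c_0\le1/(2|\mathcal X|)$.

**Assumption 3.6.** The observations are i.i.d. and $X\in\mathcal X$. For all $d$, $x$ and $t\ge1$,
$$\mathbb P(X=x,D=d)\ge c_0,\qquad \bar H(t)\ge c_0t^{-\beta},\qquad W_{1/\kappa}(F_{d,x,t},F_{d,x})\le Bt^{-\rho}.$$

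Let $\mathcal P$ be the class of observed laws that satisfy Assumptions 2.2 and 3.6. Define
$$\Lambda_n=\min\{\Lambda,\ n^{\rho/(\alpha+\rho)}\},\qquad r_n=\left(\frac{\Lambda_n^{(1-2\kappa)_+}}{n}\right)^{\rho/(\beta+2\rho)}.$$

**Theorem 3.7 (Minimax rate).** There are $c,C>0$, depending only on $(\alpha,\beta,\rho,B,c_0)$, such that for all $n\ge1$ and $\Lambda\in[1,\infty]$,
$$c\,r_n\le\inf_{\hat\theta^-,\hat\theta^+}\ \sup_{P\in\mathcal P}\ \mathbb E\big[|\hat\theta^--\theta^-_\Lambda|+|\hat\theta^+-\theta^+_\Lambda|\big]\le C\,r_n.$$
Algorithm 1 with $t=r_n^{-1/\rho}$ attains the upper bound. In particular, at $\Lambda=\infty$ the minimax rate is
$$n^{-\rho/(\beta+\rho\max\{2,\ \beta/\alpha\})}.$$

If $\beta\le2\alpha$, the full identified set can be estimated as fast as the point-identified effect at $\Lambda=1$. If $\beta>2\alpha$, it is polynomially harder. The reason is that a fraction $\varepsilon$ of vulnerable units can move an endpoint by order $\varepsilon^{\kappa}$, while it moves $\theta^{\rm obs}$ only by order $\varepsilon$.

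## 4 Examples

We compute the identified set exactly in three settings, all with constant $X$ and $\Lambda=\infty$.

### 4.1 Two Hazards

For the observed law of Proposition 3.1, we have $Q_1=\frac12\mathbf 1_{(1/5,1]}$ and $Q_0=\mathbf 1_{(4/5,1]}$. By (1) and (2),
$$\mu J(\tau)=\frac15+\int(Q_1\circ\tau-Q_0)\sqrt{\tau'}.$$
The integrand is positive only where $s\le4/5$ and $\tau(s)>1/5$, so Cauchy–Schwarz bounds the integral above by $\frac12\cdot\frac45$. It is negative only where $s>4/5$, so the integral is at least $-\|1-Q_1\|_{L^2}/\sqrt5=-\sqrt2/5$.

Both values are approached by piecewise linear warps. For the upper value, let the interior nodes tend to $(0,\frac15)$ and $(\frac45,1)$. For the lower value, let them tend to $(\frac45,0)$ and $(\frac9{10},\frac15)$. Hence
$$\theta^-_\infty=\frac{1-\sqrt2}5,\qquad\theta^{\rm obs}=\frac25,\qquad\theta^+_\infty=\frac35.$$
Even the sign of the effect is not identified.

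### 4.2 Finite Thresholds Do Not Give the Answer

Let $\bar H(t)=t^{-\beta}$ for $t\ge1$, $\beta=2\alpha$, $p=1/2$ and $Y=R^\alpha$. Corollary 3.4 gives $\Theta_\infty=\{0\}$.

Now fix a large $t$ and put $v=t^{-\beta}$. Let $V_0$ be uniform on $(0,1)$, let $V_1=V_0+v \bmod 1$, and draw $D$ independently. Set $R=V_D^{-1/\beta}$ and $Y(d)=V_d^{-1/2}$. This law is compatible, and
$$\theta(t)=\frac1{2\sqrt v}\left(\int_v^{2v}u^{-1/2}du-\int_{1-v}^1u^{-1/2}du\right)=\sqrt2-1-O(\sqrt v).$$
Exchanging the arms reverses the sign, and mixtures give the values in between. So at every large threshold the identified set of $\theta(t)$ contains $[-0.41,0.41]$, although the only possible limit is $0$.

### 4.3 Unbounded Noise

Some restriction on the size of $G$ is needed for finite bounds. Let $\bar H(t)=t^{-\beta}$ for $t\ge1$, $p=1/2$ and $Y=DR^\alpha\epsilon$. Here $\epsilon$ is independent of $(D,U)$, symmetric and integrable, with $\mathbb E|\epsilon|^{1/\kappa}=\infty$. One example is Student noise with three degrees of freedom when $\beta\ge3\alpha$. The regression function is identically zero.

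Let $Q$ be the quantile function of $\epsilon$. Apply the matching in Step 4 of the proof of Theorem 3.3 directly to $\xi$ and the rank of $\epsilon$. For any probability density $\omega=(\tau^{-1})'$ bounded away from $0$ and $\infty$, it gives $\theta(t)=\frac\mu2\int Q\,\omega^{1-\kappa}$ for all large $t$.

Put $q_M=\min(Q_+,M)$ and $\omega=\frac12+\frac12q_M^{1/\kappa}/\int q_M^{1/\kappa}$. Then
$$\int Q\,\omega^{1-\kappa}\ge\tfrac12\|q_M\|_{L^{1/\kappa}}-\mathbb E|\epsilon|\longrightarrow\infty\quad\text{as }M\to\infty.$$
By symmetry and mixing, $\Theta_\infty=\mathbb R$.

## 5 Conclusion

We determined what exogeneity and an independent heavy-tailed shock reveal about the effect of treatment in extreme events. They reveal an interval, described by warps between two quantile functions. The formula of TBS is valid once the size of the shock is included in the exogeneity assumption, and Corollary 3.4 gives the first-order cost of departing from that condition.

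Our identification theorem assumes a bounded normalized outcome, and it does not decide whether the endpoints themselves are attained. Our rate theorem assumes discrete covariates and known $(\alpha,\beta,\rho)$. Estimation with continuous covariates and an adaptive threshold remains open.

## References

- Basrak, B. and Segers, J. (2009). Regularly varying multivariate time series. *Stochastic Process. Appl.* 119.
- Bingham, N., Goldie, C. and Teugels, J. (1987). *Regular Variation*. Cambridge University Press.
- Bodik, J. and Thams, N. (2026). Extreme proxies for causal identification: deconfounding with outliers. arXiv:2610.34002.
- Cambanis, S., Simons, G. and Stout, W. (1976). Inequalities for $Ek(X,Y)$ when the marginals are fixed. *Z. Wahrsch. Verw. Gebiete* 36.
- Chizat, L., Peyré, G., Schmitzer, B. and Vialard, F.-X. (2018). Unbalanced optimal transport: dynamic and Kantorovich formulations. *J. Funct. Anal.* 274.
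- Cross, P. and Manski, C. (2002). Regressions, short and long. *Econometrica* 70.
- de Valk, C. and Segers, J. (2018). Tails of optimal transport plans for regularly varying probability measures. arXiv preprint.
- Deuber, D., Li, J., Engelke, S. and Maathuis, M. (2024). Estimation and inference of extremal quantile treatment effects for heavy-tailed distributions. *J. Amer. Statist. Assoc.* 119.
- Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *J. Amer. Statist. Assoc.* 118.
- Fan, Y., Sherman, R. and Shum, M. (2014). Identifying treatment effects under data combination. *Econometrica* 82.
- Hall, P. and Welsh, A. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12.
- Jones, B. and Zitikis, R. (2003). Empirical estimation of risk measures and related quantities. *N. Am. Actuar. J.* 7.
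- Srivastava, A., Klassen, E., Joshi, S. and Jermyn, I. (2011). Shape analysis of elastic curves in Euclidean spaces. *IEEE Trans. Pattern Anal. Mach. Intell.* 33.
- Tan, J., Blanchet, J. and Syrgkanis, V. (2025). Estimation of treatment effects in extreme and unobserved data. arXiv:2506.14051.
- Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *J. Amer. Statist. Assoc.* 101.
- Zhang, X., Blanchet, J., Marzouk, Y., Nguyen, V. A. and Wang, S. (2023). Wasserstein-based minimax estimation of dependence in multivariate regularly varying extremes. arXiv:2312.09862.
- Zhang, Y. (2018). Extremal quantile treatment effects. *Ann. Statist.* 46.

## A Proofs

### A.1 Identified Set

A *coupling* is a random vector $(X,U_0,Y_0,U_1,Y_1)$ in which $X$ has its observed law and, given $X=x$, the pair $(U_d,Y_d)$ has the observed law of $(U,Y)$ given $X=x$, $D=d$. Define $R_d$, $G_d$ and $\xi_d$ from $(U_d,Y_d)$ as before. Each $\xi_d$ is standard exponential and independent of $X$. A coupling is *admissible* if $|\xi_1-\xi_0|\le\log\Lambda$ almost surely.

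**Lemma A.1.** The compatible laws that satisfy Assumption 3.2 are exactly those obtained as follows. Take an admissible coupling, draw $D\sim{\rm Ber}(p(X))$ independently of it given $X$, and set $Y(d)=Y_d$ and $U=U_D$.

*Proof.* A law of this form satisfies exogeneity and has the correct observed law. The law of $\xi$ given $(X,Y(0),Y(1))$ and $D=d$ is that of $\xi_d$ given $(X,Y_0,Y_1)$. Admissibility therefore implies Assumption 3.2.

Conversely, take a compatible law that satisfies Assumption 3.2, and draw $(X,Y_0,Y_1)$ as $(X,Y(0),Y(1))$. Generate $\xi_0,\xi_1$ by inserting one uniform variable into the two conditional quantile functions. Then draw $U_d$ from the law of $U$ given $(X,Y(0),Y(1),\xi)$ and $D=d$. By exogeneity, the law of $(U_d,Y_0,Y_1)$ given $X$ is that of $(U,Y(0),Y(1))$ given $X$ and $D=d$. So this is an admissible coupling that reproduces the original law. ∎

The next lemma removes the slowly varying part of the tail.

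**Lemma A.2.** For any coupling, $\theta(t)=\vartheta(y)+o(1)$ as $t\to\infty$, where $y=-\log\bar H(t)$ and
$$\vartheta(y)=e^{(1-\kappa)y}\,\mathbb E\Big[\big(G_1e^{\kappa\xi_1}-G_0e^{\kappa\xi_0}\big)\big(p(X)\mathbf 1\{\xi_1>y\}+(1-p(X))\mathbf 1\{\xi_0>y\}\big)\Big].\tag{3}$$

*Proof.* We have
$$\theta(t)=\frac{\mathbb E\big[(Y_1-Y_0)\big(p(X)\mathbf 1\{R_1>t\}+(1-p(X))\mathbf 1\{R_0>t\}\big)\big]}{t^\alpha\bar H(t)},$$
and $\{R_d>t\}=\{\xi_d>y\}$ almost surely. Since $|G_j|\le B$, it suffices to show, for $j,d\in\{0,1\}$, that
$$\mathbb E\Big[\big|\big((1\vee R_j)/t\big)^\alpha-\big(\bar H(t)/\bar H(R_j)\big)^\kappa\big|\ \Big|\ R_d>t\Big]\to0.$$
As functions of $r=R_j/t$, both terms are nondecreasing and converge pointwise to the continuous function $r^\alpha$. They therefore converge uniformly on $[0,M]$ for each $M\ge1$.

On $\{R_j>Mt\}$, drop the indicator of $\{R_d>t\}$. The two terms then contribute at most
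$$\frac{\mathbb E[(R/t)^\alpha;R>Mt]}{\bar H(t)}+\mu\left(\frac{\bar H(Mt)}{\bar H(t)}\right)^{1-\kappa}\longrightarrow2\mu M^{\alpha-\beta}.$$
Let $M\to\infty$. ∎

Since $\bar H$ is continuous, $\theta(t)$ converges if and only if $\vartheta(y)$ does.

Fix $p$ and laws $F_0,F_1$ on $[-B,B]$. Call $(m_0,m_1)$ *feasible* if each $m_d$ is the law of a pair $(g,z)$ with $g\sim F_d$ and $z\in(0,\infty)\cap[1/\Lambda,\Lambda]$, and the $z$-marginals satisfy $m_1(dz)=z\,m_0(dz)$. Its *value* is
$$L=\int g\,[p+(1-p)z^{\kappa-1}]\,dm_1-\int g\,[1-p+pz^{1-\kappa}]\,dm_0.$$

**Lemma A.3.**

(a) $J^+$ and $J^-$ are the supremum and infimum of $L$ over feasible pairs. They are unchanged if warps are restricted to be concave and convex, respectively.

(b) $|J^\pm(F_0,F_1,p)-J^\pm(\tilde F_0,\tilde F_1,p)|\le\sum_dW_{1/\kappa}(F_d,\tilde F_d)$.

*Proof.* (a) Given $\tau\in\mathcal T_\Lambda$ and a uniform variable $s$, the laws of $(Q_0(s),\tau'(s))$ and $(Q_1(s),\tau'(\tau^{-1}(s)))$ form a feasible pair with value $J(\tau)$.

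Conversely, take a feasible pair. Let $z^\downarrow$ be the nonincreasing rearrangement on $(0,1)$ of $z$ under $m_0$, and set $\tau(s)=\int_0^sz^\downarrow$. Since $\int z\,dm_0=1$, this is a concave element of $\mathcal T_\Lambda$.

Under $m_0$, the variable $z$ is distributed as $\tau'(s)$, which is nonincreasing in $s$. Under $m_1$ it is distributed as $\tau'(\tau^{-1}(s))$. Hence under $m_1$ the variable $1/z$ is distributed as $(\tau^{-1})'(s)$, which is nondecreasing.

With fixed marginals, the expectation of a product is largest when the factors are similarly ordered and smallest when they are oppositely ordered (Cambanis et al., 1976). Therefore
$$\int gz^{\kappa-1}dm_1\le\int Q_1\big((\tau^{-1})'\big)^{1-\kappa},\qquad\int gz^{1-\kappa}dm_0\ge\int Q_0\,(\tau')^{1-\kappa}.$$
This gives $L\le J(\tau)$. The nondecreasing rearrangement gives a convex warp and reverses both inequalities.

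(b) Both $\tau'$ and $(\tau^{-1})'$ integrate to one. So each bracket in (1) has $L^{1/(1-\kappa)}$-norm at most one, and Hölder's inequality applies. ∎

**Proof of Theorem 3.3.**

*Step 1: the case $\Lambda=1$.* Admissible couplings exist, since $U$ has the same law in both arms and we may take $U_0=U_1$. In any admissible coupling $\xi_0=\xi_1=\xi$, and
$$\eta(y):=\mathbb E[G_1-G_0\mid\xi>y]\to\theta^{\rm obs}/\mu.$$
On $\{\xi>y\}$, write $e^{\kappa(\xi-y)}=1+\int_0^\infty\kappa e^{\kappa a}\mathbf 1\{\xi>y+a\}\,da$. Then
$$\vartheta(y)=\eta(y)+\int_0^\infty\kappa e^{-(1-\kappa)a}\eta(y+a)\,da\longrightarrow\theta^{\rm obs}.$$
Since $\mathcal T_1$ contains only the identity, this proves the theorem for $\Lambda=1$. It also shows that $\theta^{\rm obs}\in\Theta_\Lambda$ for every $\Lambda$.

Mixtures of admissible couplings are admissible, and (3) is linear in the law of the coupling. So $\Theta_\Lambda$ is an interval. From now on let $\Lambda>1$.

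*Step 2: a countable family of warps.* Suppose that $\tau_k'\to\tau'$ in $L^1$. Then $\tau_k\to\tau$ uniformly, so $Q_1\circ\tau_k\to Q_1\circ\tau$ boundedly outside a countable set. The powers $(\tau_k')^\kappa$ and $(\tau_k')^{1-\kappa}$ also converge in $L^1$. By (2), $J(\tau_k)\to J(\tau)$.

Let $\mathcal D$ be the countable set of piecewise linear warps with rational nodes and slopes strictly between $1/\Lambda$ and $\Lambda$. It is dense in $\mathcal T_\Lambda$ for this convergence: mix $\tau$ with the identity, interpolate on a fine dyadic grid, and round the nodes.

Thus $J_x^\pm$ are extrema over $\mathcal D$, and they are measurable in $x$. Enumerate $\mathcal D$ and choose, for each $x$, the best of its first $N$ elements. Since $|J|\le2B$, dominated convergence shows that each endpoint is a limit of numbers $\mu\,\mathbb EJ_X(\tau_X)$, where $x\mapsto\tau_x$ is measurable and takes finitely many values in $\mathcal D$.

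*Step 3: validity of the bounds.* Take an admissible coupling. We average (3) over thresholds. For $T>0$, let
$$w_d=\frac{e^{\xi_d\wedge T}}{T+1}=\frac1{T+1}\Big(1+\int_0^Te^y\mathbf 1\{\xi_d>y\}\,dy\Big),\tag{4}$$
so that $\mathbb E[w_d\mid X]=1$. For $j,d\in\{0,1\}$,
$$\frac1{T+1}\int_0^Te^{(1-\kappa)y}e^{\kappa\xi_j}\mathbf 1\{\xi_d>y\}\,dy=\frac{\mu\,e^{\kappa\xi_j}}{T+1}\big(e^{(1-\kappa)(\xi_d\wedge T)}-1\big).$$
In $L^1$, this differs from $\mu w_j^\kappa w_d^{1-\kappa}$ by at most
$$\frac\mu{T+1}\Big(\mathbb Ee^{\kappa\xi_j}+e^{(1-\kappa)T}\,\mathbb E[e^{\kappa\xi_j};\xi_j>T]\Big)=\frac{2\mu^2}{T+1}.$$
With $z=w_1/w_0$ and $p=p(X)$, it follows that
$$\frac1{T+1}\int_0^T\vartheta(y)\,dy=\mu\,\mathbb E\Big[w_1G_1\big(p+(1-p)z^{\kappa-1}\big)-w_0G_0\big(1-p+pz^{1-\kappa}\big)\Big]+O(1/T).\tag{5}$$

Given $X=x$, let $m_d$ be the law of $(G_d,z)$ after reweighting by $w_d$, and let $F^T_{d,x}$ be its first marginal. Admissibility gives $z\in[1/\Lambda,\Lambda]$, and $w_1=zw_0$. So $(m_0,m_1)$ is feasible for $(F^T_{0,x},F^T_{1,x})$. Its value is the conditional expectation of the bracket in (5). By Lemma A.3, this value lies within $\sum_dW_{1/\kappa}(F^T_{d,x},F_{d,x})$ of the interval $[J_x^-,J_x^+]$.

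By (4), apart from a component of mass $1/(T+1)$, the law $F^T_{d,x}$ is the average over $y\in[0,T]$ of the laws of $G_d$ given $X=x$, $\xi_d>y$. It therefore converges weakly to $F_{d,x}$. The supports are bounded, so it also converges in $W_{1/\kappa}$.

By dominated convergence, all limit points of (5) lie in $[\theta^-_\Lambda,\theta^+_\Lambda]$. If the NETE exists, it is the limit of (5).

*Step 4: sharpness.* Let $x\mapsto\tau_x$ be as in Step 2. We construct an admissible coupling whose NETE is $\mu\,\mathbb EJ_X(\tau_X)$. Put $\lambda=\max_x\|\log\tau_x'\|_\infty$, which is less than $\log\Lambda$. Choose $\delta_*\in(0,1]$ with $\lambda+2\delta_*\le\log\Lambda$.

We first separate the rank of the outcome from the size of the shock. Let $L_{d,x,y}$ be the law of $G_d$ given $X=x$, $\xi_d>y$, and put
$$b(y)=\sup_{y'\ge y}\max_d\ \mathbb E\,W_1(L_{d,X,y'},F_{d,X}).$$
Then $b(y)\to0$. Divide $(0,\infty)$ into blocks $(a_i,a_{i+1}]$, where
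$$a_0=0,\qquad a_{i+1}=a_i+\delta_i,\qquad\delta_i=\min\Big\{\delta_*,\ \sqrt{b(a_i)}+\frac1{i+1}\Big\}.$$
We have $a_i\to\infty$, $\delta_i\to0$ and $b(a_i)/\delta_i\to0$.

Given $X=x$ and that $\xi_d$ lies in block $i$, the law of $G_d$ is
$$\frac{L_{d,x,a_i}-e^{-\delta_i}L_{d,x,a_{i+1}}}{1-e^{-\delta_i}}.$$
Recall that $W_1$ is the $L^1$ distance between distribution functions. Averaged over $X$, the $W_1$ distance from this law to $F_{d,X}$ is therefore at most $b_i:=2b(a_i)/(1-e^{-\delta_i})$, and $b_i\to0$.

In each arm separately, let $N_d$ be the index of the block containing $\xi_d$. Let $S_d$ be the rank of $G_d$ in its conditional law given $(X,N_d)$, with ties randomized. Thus $S_d$ is uniform and independent of $(X,N_d)$, and $G_d$ is the corresponding conditional quantile. Let $\tilde\xi_d$ be a fresh standard exponential variable conditioned to lie in block $N_d$. Given $X$, the pair $(\tilde\xi_d,S_d)$ has density $e^{-y}$ on $(0,\infty)\times(0,1)$, and
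$$|\tilde\xi_d-\xi_d|\le\delta_{N_d},\qquad\mathbb E\big[|G_d-Q_{d,X}(S_d)|\ \big|\ \tilde\xi_d\big]\le b_{N_d}.\tag{6}$$

We now match the arms. The map
$$\Phi_x(y,s)=\big(y+\log\tau_x'(s),\ \tau_x(s)\big)$$
is a bijection of $\mathbb R\times(0,1)$, up to null sets, and it preserves the measure $e^{-y}\,dy\,ds$. Let $K_0$ be the set where both $y$ and $y+\log\tau_x'(s)$ are positive, and let $K_1=\Phi_x(K_0)$. The two sets have equal mass, and both contain $\{y>\lambda\}$.

If $(\tilde\xi_0,S_0)\in K_0$, set $(\tilde\xi_1,S_1)=\Phi_X(\tilde\xi_0,S_0)$. Otherwise draw $(\tilde\xi_1,S_1)$ from its law conditioned on the complement of $K_1$. In the second case both $\tilde\xi_d$ lie in $(0,\lambda]$. So $|\tilde\xi_1-\tilde\xi_0|\le\lambda$ in both cases.

Finally, draw each $(U_d,Y_d)$ from its conditional law given $(X,\tilde\xi_d,S_d)$. The result is a coupling with $|\xi_1-\xi_0|\le\lambda+2\delta_*$, so it is admissible.

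In (3), we may replace $(G_d,\xi_d)$ by $(Q_{d,X}(S_d),\tilde\xi_d)$ at a cost $o(1)$. To see this, note that $\xi_0,\xi_1,\tilde\xi_0,\tilde\xi_1$ are within $\lambda+2$ of one another, and make three replacements in turn.

- Replacing $G_d$ costs at most a constant times $e^{(1-\kappa)y}\,\mathbb E[b_{N_d}e^{\kappa\tilde\xi_d};\tilde\xi_d>y-\lambda-2]$, by (6). This tends to zero.
- Replacing $e^{\kappa\xi_d}$ causes a relative error that is uniformly $o(1)$ on the events involved, because $\delta_i\to0$.
- The indicators of $\{\xi_d>y\}$ and $\{\tilde\xi_d>y\}$ differ only if $\xi_d$ lies in the block containing $y$. This event has probability $o(e^{-y})$, and on it the integrand is $O(e^{\kappa y})$.

After these replacements, take $y>\lambda$. On $\{\tilde\xi_0>y\}$ and on $\{\tilde\xi_1>y\}$ the arms are matched by $\Phi_X$. Also, $e^{(1-\kappa)y}\,\mathbb E[e^{\kappa\tilde\xi_d};\tilde\xi_d>y]=\mu$. Suppressing $X$, the expression (3) becomes exactly
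$$\mu\,\mathbb E\left[p\int\Big(Q_1-(Q_0\circ\tau^{-1})\big((\tau^{-1})'\big)^\kappa\Big)+(1-p)\int\Big((Q_1\circ\tau)(\tau')^\kappa-Q_0\Big)\right].$$
By (2) and its counterpart for $\tau^{-1}$, this equals $\mu\,\mathbb EJ_X(\tau_X)$.

By Step 2, the interval $\Theta_\Lambda$ thus has points arbitrarily close to both $\theta_\Lambda^-$ and $\theta_\Lambda^+$. The statement on convex and concave warps is Lemma A.3(a). ∎

**Proof of Proposition 3.1.** In both models $Y=DZ_1+(1-D)Z_2$, so the observed laws agree. Exogeneity is immediate in Model I. In Model II, the pair $(Y(0),Y(1))$ is distributed as $(Z_1,Z_1)$ in each arm, so exogeneity holds there too.

The propensity is $1/2$, and $U\perp D$. The shock is a nonnegative invertible linear image of independent Pareto variables. The regression functions $u_1/2$ and $u_2$ are Lipschitz and exactly homogeneous. This verifies the assumptions of TBS.

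For $U=AZ$ with i.i.d. regularly varying factors, the limit law of $U/R$ given $R>t$ puts mass proportional to $\|A_{\cdot i}\|^\beta$ at $A_{\cdot i}/\|A_{\cdot i}\|$ (Zhang et al., 2023, Lemma 2.1). Here it puts mass $4/5$ at $(1,0)$ and $1/5$ at $(0,1)$. Hence $\theta^{\rm obs}=2(\frac25-\frac15)=\frac25$.

Model I satisfies Assumption 3.2 with $\Lambda=1$, so its NETE is $2/5$. In Model II every individual effect is zero. ∎

For $\ell\ge1$, let $\tau_{[\ell]}$ be the warp with slope $\ell$ on $[0,1/(1+\ell)]$ and slope $1/\ell$ afterwards. Its inverse has slope $1/\ell$ on $[0,\ell/(1+\ell)]$ and slope $\ell$ afterwards.

**Proof of Corollary 3.4.** *Part 1.* Let $\lambda=\log\Lambda\le1$, and let $\omega$ be $\tau'$ or $(\tau^{-1})'$ for some $\tau\in\mathcal T_\Lambda$. Then
$$\int(\omega-1)=0,\qquad|\omega-1|\le\lambda+O(\lambda^2),\qquad\omega^{1-\kappa}=1+(1-\kappa)(\omega-1)+O(\lambda^2).$$
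Subtracting the median from $Q_{d,x}$ in the linear term gives
$$|J_x(\tau)-J_x({\rm id})|\le(1-\kappa)\lambda\big[(1-p(x))A_{1,x}+p(x)A_{0,x}\big]+O(\lambda^2),$$
uniformly in $x$.

For $\tau=\tau_{[\Lambda]}$, both $(\tau^{-1})'-1$ and $1-\tau'$ equal $\lambda\,{\rm sign}(s-\frac12)$ up to $O(\lambda^2)$ in $L^1$. So this warp attains the bound with a positive sign, and its inverse attains it with a negative sign. Since $\mu(1-\kappa)=1$, part 1 follows.

*Part 2.* The set $\Theta_\Lambda$ is a point exactly when $J_x$ is constant on $\mathcal T_\Lambda$ for almost every $x$. If $J_x$ is constant, the expansion along $\tau_{[\ell]}$ as $\ell\downarrow1$ forces $A_{0,x}=A_{1,x}=0$. So both laws are point masses.

For point masses at $g_0$ and $g_1$, (2) gives
$$J_x(\tau)=pg_1-(1-p)g_0+\int\phi(\tau'),\qquad\phi(z)=(1-p)g_1z^\kappa-pg_0z^{1-\kappa}.$$
Consider warps with two slopes $z_1<1<z_2$. Constancy of $J_x$ forces the points of the graph of $\phi$ above $z_1$, $1$ and $z_2$ to be collinear. Hence $\phi$ is affine on $(1/\Lambda,\Lambda)$.

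Distinct powers are linearly independent, so $\phi\equiv0$. This is the stated condition on $g_0,g_1$. Conversely, $\phi\equiv0$ makes $J_x$ constant. ∎

### A.2 Non-asymptotic Analysis

Lemma A.3(b) controls the bias of Algorithm 1. For the sampling error we need a finer bound, which uses the fact that the relevant warps have monotone slopes. Define
$$\chi(k)=(\Lambda\wedge k)^{(1/2-\kappa)_+}\,k^{-1/2}.$$

**Lemma A.4.** Let $\hat F_d$ be the empirical law of $k_d\ge1$ i.i.d. draws from a law $F_d$ on $[-B,B]$. Then
$$\mathbb E\,|J^\pm(\hat F_0,\hat F_1,p)-J^\pm(F_0,F_1,p)|\le\frac{8B}\kappa\big(\chi(k_0)+\chi(k_1)\big).$$

*Proof.* By Lemma A.3(a), we may restrict to concave or convex warps. Then $\tau'$ and $(\tau^{-1})'$ are monotone probability densities, so they are bounded by $1/\min(s,1-s)$ as well as by $\Lambda$. Each bracket in (1) is therefore at most $\psi(s)+\psi(1-s)$, where $\psi(s)=\min(\Lambda,1/s)^{1-\kappa}$.

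Fix an arm, drop its subscript, and identify laws with their distribution functions. Let $\Psi(u)=\int_0^u\psi$. Fubini's theorem gives
$$\int|\hat Q-Q|\,\psi=\int_{-B}^B\big|\Psi(\hat F(g))-\Psi(F(g))\big|\,dg.$$
Fix $g$, and write $u=F(g)$ and $\hat u=\hat F(g)$. If $u=0$, then $\hat u=0$ almost surely. Otherwise put $m=\min(\Lambda,1/u)\ge1$. The function $\Psi$ is concave and increasing with $\Psi(0)=0$, so
$$|\Psi(\hat u)-\Psi(u)|\le\frac{\Psi(u)}u|\hat u-u|\le\frac{m^{1-\kappa}}\kappa|\hat u-u|.$$
Since $\mathbb E|\hat u-u|\le\min(2u,\sqrt{u/k})$ and $u\le1/m$,
$$\mathbb E|\Psi(\hat u)-\Psi(u)|\le\frac2\kappa\min\big(m^{-\kappa},\ m^{1/2-\kappa}k^{-1/2}\big)\le\frac2\kappa\chi(k).$$
For the last inequality, use the second entry of the minimum if $\kappa\ge1/2$ or $m\le k$, and the first entry otherwise.

The term with $\psi(1-s)$ is treated in the same way, using $1-F$. Integrating over $g$ and summing over the arms completes the proof. ∎

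**Proof of Theorem 3.7.** Put $t_n=r_n^{-1/\rho}\ge1$ and
$$k_n=nt_n^{-\beta}=\Lambda_n^{(1-2\kappa)_+}r_n^{-2}.\tag{7}$$
If $\kappa<1/2$ and $\Lambda_n=n^{\rho/(\alpha+\rho)}$, direct substitution gives $r_n=\Lambda_n^{-\kappa}$ and $k_n=\Lambda_n$. This yields the stated rate at $\Lambda=\infty$. Since $r_n\Lambda_n^\kappa$ increases with $\Lambda_n$, it also shows that
$$r_n\Lambda_n^\kappa\le1\quad\text{whenever }\kappa<1/2.\tag{8}$$

*Upper bound.* We have $\chi(k_n)\le r_n$. This follows from (7) if $\kappa\ge1/2$ or $\Lambda_n=\Lambda$. In the remaining case, $\chi(k_n)=k_n^{-\kappa}=r_n$.

The functional $J$ is bounded by $2B$ and is $4B$-Lipschitz in $p$. Replacing $\hat\pi$ and $\hat p$ by their population values therefore costs $O(n^{-1/2})=O(r_n)$ in expectation. By Lemma A.3(b) and Assumption 3.6, replacing $F_{d,x}$ by $F_{d,x,t_n}$ in the target costs $O(t_n^{-\rho})=O(r_n)$.

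The number of exceedances in cell $(d,x)$ is binomial with mean at least $c_0^2k_n$. By Chebyshev's inequality, all counts are at least $c_0^2k_n/2$, except on an event of probability $O(1/k_n)=O(r_n^2)$. The error is bounded on that event.

Given the counts, the normalized outcomes in each cell are i.i.d. from $F_{d,x,t_n}$. The function $\chi$ is decreasing, and $\chi(ak)\le a^{-1/2}\chi(k)$ for $a\le1$. Lemma A.4 therefore bounds the remaining error by $O(\chi(k_n))=O(r_n)$.

*Lower bound.* Let $\ell=\Lambda_n$ if $\kappa<1/2$, and $\ell=1$ otherwise. Set
$$\varepsilon=\frac1{1+\ell},\qquad\delta=\frac{r_n\,\varepsilon^{-\kappa}}{10}.$$
By (8) and $r_n\le1$, we have $\delta\le1/5$.

Let $X,D,U,I,W$ be independent. Take $X$ uniform on $\mathcal X$, $D\sim{\rm Ber}(1/2)$, $\bar H(t)=t^{-\beta}$ for $t\ge1$, and $I\sim{\rm Ber}(\varepsilon)$. Let $W$ have density $2\sin^2(\pi w)$ on $[-1,0]$. For $j=0,1$, define the observed law $P_j$ by
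$$Y=R^\alpha\,D\,I\,\exp\big(W-1+j\delta\,\mathbf 1\{R>t_n\}\big).$$

Both laws belong to $\mathcal P$. Indeed $0\le G\le1$, and $F_{d,x,t}=F_{d,x}$ for $t\ge t_n$. For $1\le t<t_n$, coupling through $(I,W)$ gives
$$W_{1/\kappa}(F_{d,x,t},F_{d,x})\le\delta\varepsilon^\kappa\le t_n^{-\rho}\le Bt^{-\rho}.$$

Their upper endpoints are separated. Under $P_0$ we have $Q_0=0$ and $Q_1\ge0$, with $Q_1\ge e^{-2}$ on $(1-\varepsilon,1)$. The inverse of $\tau_{[\ell]}\in\mathcal T_\Lambda$ has slope $\ell\ge1/(2\varepsilon)$ on that interval. Hence
$$\theta_\Lambda^+(P_0)\ge\tfrac12e^{-2}\varepsilon\,\ell^{1-\kappa}\ge\tfrac14e^{-2}\varepsilon^\kappa.$$
Under $P_1$, the function $Q_1$ is multiplied by $e^\delta$, and so is the endpoint. Thus
$$\Delta:=\theta_\Lambda^+(P_1)-\theta_\Lambda^+(P_0)\ge\tfrac14e^{-2}\delta\varepsilon^\kappa=\frac{r_n}{40e^2}.$$

Finally, the two laws are hard to distinguish. The square root of the density of $W$ is absolutely continuous on $\mathbb R$, and its derivative has $L^2$-norm $\pi$. A shift by $\delta$ therefore changes it by at most $\pi\delta$ in $L^2$. The shift affects an observation only if $I=1$ and $R>t_n$. With $h^2=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$, (7) gives
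$$nh^2\le\pi^2k_n\varepsilon\delta^2=\frac{\pi^2}{100}\Lambda_n^{(1-2\kappa)_+}\varepsilon^{1-2\kappa}\le\frac{2\pi^2}{100}<\frac14.$$
Hence ${\rm TV}(P_0^n,P_1^n)\le\sqrt{nh^2}\le1/2$. For any estimator, the triangle inequality now yields
$$\sum_{j=0,1}\mathbb E_{P_j}\big|\hat\theta^+-\theta_\Lambda^+(P_j)\big|\ge\Delta\int\min(dP_0^n,dP_1^n)\ge\frac\Delta2.$$
This proves the lower bound with $c=1/(160e^2)$. ∎
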